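\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
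\DeclareMathOperator{\Top}{top}

\title{A Short Proof of Optimal-Error Sparse Mean Estimation\\
under Huber Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Karmalkar, Pensia, and Pittas showed that the $k$-sparse mean of an
identity-covariance Gaussian on $\R^d$ can be estimated in polynomial time to the optimal
error $O(\eps)$ under Huber contamination of rate $\eps$, from roughly $k^2\log(d)/\eps^2$
samples. We give a short, self-contained proof of their theorem. Our estimator is a single
weighted average, truncated to its $k$ largest coordinates. The weight of a point is a
Gaussian kernel average at that point, lowered by $2\eps$, and the shape of the kernel is
any approximate stationary point of an explicit smooth function. The proof needs no
filtering, no warm start, and no other robust estimator.
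\end{abstract}

\section{Introduction}

How accurately can a parameter be estimated when some of the data have nothing to do with
it? Robust statistics has studied this question since the work of Huber~\cite{Hub64}, and
over the past decade it has acquired an algorithmic theory in high dimensions~\cite{DK23}.
We work in Huber's original model.

\begin{definition}[Huber Contamination Model]\label{def:huber}
Let $D$ be a distribution on $\R^d$ and $\eps\in(0,1/2)$. An \emph{$\eps$-corrupted sample
from $D$} consists of independent points. Each is an \emph{inlier}, drawn from $D$, with
probability $1-\eps$. Otherwise it is an \emph{outlier}, drawn from an unknown distribution
about which nothing is assumed.
\end{definition}

When the dimension exceeds the number of observations, some structure is needed even in the
absence of outliers. The basic example is a sparse mean.

\begin{definition}[Robust Sparse Mean Estimation]\label{def:problem}
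The input is $\eps$, $k$, and an $\eps$-corrupted sample from $\cN(\mu,\bI)$, where
$\mu\in\R^d$ is $k$-sparse, meaning that its support has size at most $k$. The goal is to
approximate $\mu$ in Euclidean norm.
\end{definition}

No estimator can guarantee error $o(\eps)$ for this problem. The first polynomial-time
algorithms using $\poly(k,\log d,1/\eps)$ samples had error
$O(\eps\sqrt{\log(1/\eps)})$~\cite{BDLS17,DKKPS19}. The logarithm was removed by
Diakonikolas, Kane, Karmalkar, Pensia, and Pittas~\cite{DKKPP24}, whose algorithm has three
stages. It first preprocesses the data with a modification of the filter of~\cite{DKKPS19}.
It then filters along $\log(1/\eps)$ disjointly supported sparse matrices at a time.
Finally, it passes the coordinates that remain suspect to the optimal-error dense estimator
of~\cite{DKKLMS18,DKPP23}, which itself combines multidirectional filtering with a
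brute-force step in low dimension. One may ask how much of this the theorem requires.

\begin{question}\label{q:main}
Does some sparse mean estimator reach error $O(\eps)$ efficiently in a single stage, with an
analysis from first principles?
\end{question}

We exhibit such an estimator.

\subsection{Our Results}

We reprove the main theorem of~\cite{DKKPP24} (Theorem~1.7 there) in full. The unspecified
$\polylog(1/\eps)$ factor in its sample complexity becomes $\log^2(1/\eps)$. Throughout,
$1\le k\le d$, $d\ge2$, and $\eps_0:=10^{-3}$. We do not optimize constants.

\begin{theorem}[Robust Sparse Mean Estimation]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\eps\in(0,\eps_0)$,
$\delta\in(0,1)$, and $k$-sparse $\mu\in\R^d$. On input $\eps$, $k$, and an $\eps$-corrupted
sample from $\cN(\mu,\bI)$ of size
\[
 n\;\ge\;C\,\frac{k^2\log d+\log(1/\delta)}{\eps^2}\,\log^2(1/\eps),
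\]
Algorithm~\ref{alg:main} halts in time $\poly(nd)$, and with probability at least $1-\delta$
its output satisfies $\|\widehat\mu-\mu\|_2\le C\eps$.
\end{theorem}

The proof quotes no result from robust statistics. It relies only on polynomial-time convex
programming and the general-purpose probability inequalities listed in
Appendix~\ref{app:prob}.

\subsection{Our Techniques}\label{sec:techniques}

Pretend for a moment that we know $\mu$ and can tell which points are outliers. Let $y$ be a
random outlier minus $\mu$, and minimize $\E[e^{-y^\top\bA y}]$ over positive semidefinite
$\bA$ of trace at most one. Moving from the minimizer $\bA$ toward $vv^\top$ cannot decrease
the objective, so for every unit vector $v$,
\begin{equation}\label{eq:idea}
 \E\big[e^{-y^\top\bA y}(v^\top y)^2\big]\;\le\;\E\big[e^{-y^\top\bA y}\,y^\top\bA y\big]
 \;\le\;\max_{s\ge0}\,se^{-s}\;\le\;1 .
\end{equation}
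Under the weight $e^{-y^\top\bA y}$, the outliers thus have bounded second moment in every
direction, and an $\eps$-fraction of them moves the mean by $O(\eps)$. The inliers keep a
constant fraction of their mass because the trace is bounded. They may also lose a constant
fraction, whereas the filter of~\cite{DKKPP24} has to keep their loss below
$O(\eps/\log(1/\eps))$. Here the loss is harmless: it is symmetric about $\mu$, so it creates
no bias.

We cannot tell which points are outliers. In Huber's model, however, all the inliers are
present, so their contribution to the objective is close to a Gaussian integral, which we
subtract. The resulting function need not be convex, but~\eqref{eq:idea} uses only
stationarity.

We do not know $\mu$ either. We therefore apply the weight to differences $x-x'$ of pairs of
samples. For two inliers, the law of $x-x'$ does not involve $\mu$. The weight of a point $x$
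is its average weight over all partners $x'$, minus $2\eps$, clipped at zero. The subtraction
cancels whatever $x$ gains from outlier partners. An outlier then carries weight only through
its inlier partners, and these play the role of $\mu$ in~\eqref{eq:idea}.

Sparsity enters through a bound on the entrywise $\ell_1$ norm of $\bA$. With this bound, a
routine Rademacher complexity estimate shows that the inliers behave as expected for all
$\bA$ simultaneously.

\subsection{Related Work}

\paragraph{Optimal Error under Huber Contamination}
For dense means, error $O(\eps)$ in polynomial time is due to~\cite{DKKLMS18}, and almost
linear time to~\cite{DKPP23}. The closest work to ours is~\cite{DKKPP24}, which contains the
only earlier proof of Theorem~\ref{thm:main} that we know of. We keep its division of the
analysis into deterministic conditions and a certificate lemma, although the content of both
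is different. That paper also treats sparse PCA and regression by reduction to mean
estimation. We do not revisit those reductions.

\paragraph{Robust Sparse Estimation}
Our feasible set is a shifted form of the semidefinite relaxation of sparse PCA
from~\cite{dEJL07}, which was brought to robust estimation by~\cite{BDLS17}. The final
truncation to $k$ coordinates is also standard in this literature~\cite{BDLS17,DK23}.
See~\cite{IP26} for recent work on faster algorithms.

\paragraph{Stationary Points as Estimators}
That stationary points of a nonconvex objective can give robust mean estimates was shown
in~\cite{CDGS20,ZJS20}, extended to sparse means in~\cite{CDGGKS21}, and refined
in~\cite{ORT26}. Those objectives are functions of the $n$ sample weights. Their analyses
allow the adversary to delete inliers, and in that setting there is statistical query
evidence against efficiently reaching error $O(\eps)$~\cite{DKS17}. We optimize over the
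shape of a kernel instead. To do so we use the Frank--Wolfe method~\cite{FW56} with its usual
analysis for smooth nonconvex functions~\cite{Lac16}.

\paragraph{Gaussian Weights and Pairs of Samples}
Isotropic Gaussian weights were used for clustering in~\cite{BV08}, and for dimension
reduction under mean-shift contamination in~\cite{DIKP25}. The latter centers them at a warm
start and uses the boundedness of $se^{-s}$ to control a trace. Kernel-weighted scatter
matrices of pairwise differences appear in projection pursuit~\cite{CR93}. Taking differences
to eliminate the mean and pruning points that lie far from too many others are familiar
devices in robust estimation~\cite{DKKLMS16}. The step~\eqref{eq:idea} is reminiscent of the
equivalence theorem of optimal design~\cite{KW60}.

\section{Preliminaries}

\textbf{Notation} Let $\cV$ be the set of $k$-sparse unit vectors, and let
$\|x\|_{2,k}:=\max_{v\in\cV}v^\top x$. The vector $\Top_k(x)$ keeps $k$ coordinates of $x$ of
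largest magnitude and is zero elsewhere. On matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$
are entrywise norms. We write $a_+:=\max(a,0)$, and $\lesssim$ hides an absolute constant.
Our kernels are indexed by the convex set of symmetric matrices
\[
 \cK:=\big\{\bA\in\R^{d\times d}\;:\;\bA\succeq\bI/d,\ \ \tr(\bA)\le2,\ \ \|\bA\|_1\le2k\big\}.
\]
It contains $\bI/d$. It also contains $\bI/d+vv^\top$ for every $v\in\cV$, since
$\|v\|_1\le\sqrt k$.

Given $\bA,\bA'\in\cK$ and $v\in\cV$, we reserve the letters $s,t,u$ for the following
functions of a pair of points $(x,x')$:
\begin{equation}\label{eq:stu}
 s:=(x-x')^\top\bA(x-x'),\qquad t:=(x-x')^\top\bA'(x-x'),\qquad u:=v^\top(x-\mu).
\end{equation}
Under $\E_{D\times D'}$, the points $x\sim D$ and $x'\sim D'$ are independent. Under $\E_D$,
we draw only $x\sim D$. For $N:=\cN(\mu,\bI)$ we have
\begin{equation}\label{eq:gauss}
 \E_{N\times N}[e^{-s}]=\det(\bI+4\bA)^{-1/2}\ge e^{-4},\qquad
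 \E_{N\times N}[t]\le4,\qquad \E_{N\times N}[e^{-s}u]=0 .
\end{equation}
The first two statements hold because $x-x'\sim\cN(0,2\bI)$ and both traces are at most $2$.
The third holds because reflecting both points through $\mu$ preserves $s$ and negates $u$.

\subsection{Deterministic Conditions on Inliers}

\begin{definition}[$(\eps,k)$-goodness]\label{def:good}
A finitely supported distribution $G$ is \emph{$(\eps,k)$-good with respect to $\mu$} if, for
all $\bA,\bA'\in\cK$ and $v\in\cV$:
\begin{enumerate}[label=(G\arabic*),itemsep=2pt]
\item\label{g:var} $\E_G[u^2]\le1+\eps$.
\item\label{g:pair} $\E_{G\times G}[f]\ge\E_{N\times N}[f]-\eps$ for each of the functions
$f=e^{-s}$, $\ f=e^{-s}(t-s)$, and $f=e^{-s}u+u^2$.
\end{enumerate}
\end{definition}

All three functions in~\ref{g:pair} are bounded below, so truncating them is easy. This is
the reason for the term $u^2$. The next lemma is proved in Appendix~\ref{app:good}.

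\begin{lemma}[Sample Complexity of Goodness]\label{lem:samples}
Let $\eps\in(0,\eps_0)$ and $\delta\in(0,1)$, and let $C'$ be a large enough absolute
constant. If $m\ge C'(k^2\log d+\log(1/\delta))\log^2(1/\eps)/\eps^2$, then the empirical
distribution of $m$ independent draws from $N$ is $(\eps,k)$-good with respect to $\mu$ with
probability at least $1-\delta$.
\end{lemma}

\subsection{Certificate Lemma}

Let $P$ be a finitely supported distribution. For $\bA\in\cK$, define the potential
\[
 \Phi(\bA):=\E_{P\times P}[e^{-s}]-\E_{N\times N}[e^{-s}]
 =\E_{P\times P}[e^{-s}]-\det(\bI+4\bA)^{-1/2},
\]
which can be evaluated without knowing $\mu$. Its rate of decrease as $\bA$ moves toward
$\bA'$ is
\begin{equation}\label{eq:gap}
 \Gamma(\bA,\bA'):=\langle\nabla\Phi(\bA),\bA-\bA'\rangle
 =\E_{P\times P}[e^{-s}(t-s)]-\E_{N\times N}[e^{-s}(t-s)].
\end{equation}
We call $\bA$ \emph{stationary} if $\Gamma(\bA,\bA')\le2\eps$ for all $\bA'\in\cK$. The
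weights and weighted mean defined by $\bA$ are
\begin{equation}\label{eq:weights}
 w(x):=\Big(\E_{x'\sim P}\big[e^{-(x-x')^\top\bA(x-x')}\big]-2\eps\Big)_+,
 \qquad \mu_w:=\frac{\E_P[w(x)\,x]}{\E_P[w(x)]},
\end{equation}
with $\mu_w:=0$ if the denominator vanishes. Stationarity alone certifies that $\mu_w$ is
accurate, as we prove in Section~\ref{sec:cert}.

\begin{lemma}[Certificate Lemma]\label{lem:cert}
Let $\eps\in(0,\eps_0)$ and $P=(1-\alpha)G+\alpha B$, where $0\le\alpha\le2\eps$, the
distribution $G$ is $(\eps,k)$-good with respect to $\mu$, and $B$ is any finitely supported
distribution. If $\bA\in\cK$ is stationary, then $\|\mu_w-\mu\|_{2,k}\lesssim\eps$.
\end{lemma}

\section{Robust Sparse Mean Estimation}

We state the algorithm in Section~\ref{sec:alg}, deduce the theorem from the two lemmas in
Section~\ref{sec:proof}, and prove the Certificate Lemma in Section~\ref{sec:cert}.

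\subsection{Algorithm Description and Pseudocode}\label{sec:alg}

The algorithm takes Frank--Wolfe steps on $\Phi$ until it reaches a stationary matrix, and
then outputs the truncated weighted mean.

\begin{algorithm}[H]
\caption{Kernel-Weighted Sparse Mean}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\eps$, $k$, and $n$ points in $\R^d$ with empirical distribution $P$.
\Statex \textbf{Output}: An estimate $\widehat\mu$ of the mean.
\State $\bA\gets\bI/d$ and $\eta\gets\eps/(4d^2)$.
\Loop
 \State\label{line:sdp} Find $\bA'\in\cK$ that maximizes $\Gamma(\bA,\cdot)$ up to additive
 error $\eps$.
 \State\label{line:exit} \textbf{if} $\Gamma(\bA,\bA')\le\eps$ \textbf{then} leave the loop.
 \State\label{line:step} $\bA\gets(1-\eta)\bA+\eta\bA'$.
\EndLoop
\State \textbf{return} $\widehat\mu:=\Top_k(\mu_w)$, with $\mu_w$ as in~\eqref{eq:weights}.
\end{algorithmic}
\end{algorithm}

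Line~\ref{line:sdp} is a semidefinite program. Its objective is determined by
\[
 \nabla\Phi(\bA)=2\det(\bI+4\bA)^{-1/2}(\bI+4\bA)^{-1}
 -\E_{P\times P}\big[e^{-s}(x-x')(x-x')^\top\big],
\]
which has Frobenius norm $O(d)$ because $s\ge\|x-x'\|_2^2/d$. Within the symmetric matrices,
$\cK$ contains the Frobenius ball of radius $\frac1{2d}$ about $\frac{3}{2d}\bI$ and lies in
the ball of radius $2$ about $0$. The ellipsoid method~\cite{GLS88} therefore carries out
Line~\ref{line:sdp} in time $\poly(n,d,\log(1/\eps))$.\footnote{We count real arithmetic
operations, including exponentials and square roots. Exact evaluation is not needed. Computing
$\nabla\Phi$ to Frobenius error $\eps/100$, and rounding the kernel values
in~\eqref{eq:weights} down to multiples of $\eps$, affects only the constants below.}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Besides Lemmas~\ref{lem:samples} and~\ref{lem:cert}, we need only that the loop ends quickly.
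The constraint $\bA\succeq\bI/d$ serves this purpose: it makes $\Phi$ smooth however far away
the outliers are.

\begin{claim}\label{cl:term}
On every input, Algorithm~\ref{alg:main} leaves the loop after at most $16d^2/\eps^2$
updates, and its final matrix $\bA\in\cK$ is stationary.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Claim~\ref{cl:term}, since $n\ge1/\eps^2$. By the Chernoff
bound, the fraction $\alpha$ of outliers is at most $2\eps$ except with probability
$e^{-\eps n/3}\le\delta/2$. Condition on any set of outlier indices for which this holds. The
inliers are then at least $n/2$ independent draws from $N$. By Lemma~\ref{lem:samples}, their
empirical distribution $G$ is $(\eps,k)$-good except with probability $\delta/2$. When it is
good, Claim~\ref{cl:term} and Lemma~\ref{lem:cert} give $\|\mu_w-\mu\|_{2,k}\lesssim\eps$.
Finally, $\|\widehat\mu-\mu\|_2\le3\|\mu_w-\mu\|_{2,k}$ because $\mu$ is $k$-sparse
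(Fact~\ref{fact:top}).
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:term}]
The iterates stay in $\cK$ by convexity, and Lines~\ref{line:sdp} and~\ref{line:exit} ensure
stationarity on exit. For $y=x-x'$, both $s$ and $t$ lie in $[\|y\|_2^2/d,\,2\|y\|_2^2]$.
Since $r^2e^{-r}\le1$ for $r\ge0$, every $h\in[0,1]$ satisfies
\[
 0\le\frac{\partial^2}{\partial h^2}\,e^{-(1-h)s-ht}=(t-s)^2e^{-(1-h)s-ht}
 \le4\|y\|_2^4\,e^{-\|y\|_2^2/d}\le4d^2 .
\]
Hence $h\mapsto\Phi((1-h)\bA+h\bA')$ has second derivative at most $4d^2$. Whenever
Line~\ref{line:step} is reached, its derivative at $0$ is $-\Gamma(\bA,\bA')<-\eps$. Each
update therefore lowers $\Phi$ by at least $\eta\eps-2d^2\eta^2=\eps^2/(8d^2)$. The claim
follows because $|\Phi|\le1$ on $\cK$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{sec:cert}

\begin{proof}
Fix $v\in\cV$ and take $\bA'=\bI/d+vv^\top$, so that $t\ge(v^\top(x-x'))^2$. We must bound
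\[
 v^\top(\mu_w-\mu)=\frac{(1-\alpha)\,\E_G[wu]+\alpha\,\E_B[wu]}{\E_P[w]} .
\]
Let $g(x):=(1-\alpha)\,\E_{x'\sim G}[e^{-s}]\ge0$ be the part of the kernel average at $x$
that comes from inliers. The rest of that average lies in $[0,\alpha]\subseteq[0,2\eps]$, so
\begin{equation}\label{eq:sandwich}
 g(x)-2\eps\;\le\;w(x)\;\le\;g(x)\qquad\text{for all }x .
\end{equation}
We also use that $\E_G|u|\le2$, which follows from~\ref{g:var}.

\paragraph{Total weight.}
By~\eqref{eq:sandwich}, \ref{g:pair}, \eqref{eq:gauss}, and $\eps<10^{-3}$,
\[
 \E_P[w]\ge(1-\alpha)^2\,\E_{G\times G}[e^{-s}]-2\eps
 \ge(1-2\eps)^2(e^{-4}-\eps)-2\eps\ge1/100 .
\]

\paragraph{Inliers.}
By~\ref{g:pair} and~\eqref{eq:gauss}, $\E_{G\times G}[e^{-s}u+u^2]\ge1-\eps$.
Subtracting~\ref{g:var} gives $\E_{G\times G}[e^{-s}u]\ge-2\eps$. The same holds for $-v$, so
$|\E_G[gu]|\le|\E_{G\times G}[e^{-s}u]|\le2\eps$. By~\eqref{eq:sandwich},
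\[
 |\E_G[wu]|\le|\E_G[gu]|+2\eps\,\E_G|u|\le6\eps .
\]

\paragraph{Outliers.}
The pairs that contain an outlier form the nonnegative measure
$R:=P\times P-(1-\alpha)^2\,G\times G$. Its total mass is $\beta:=1-(1-\alpha)^2\le4\eps$,
and $R\ge\alpha(1-\alpha)\,B\times G$. Put $\gamma:=\E_{N\times N}[e^{-s}(t-s)]$, so that
$\gamma\le4$ by~\eqref{eq:gauss}. The mean of $e^{-s}(t-s)$ is at most $\gamma+2\eps$ under
$P\times P$ by stationarity, and at least $\gamma-\eps$ under $G\times G$ by~\ref{g:pair}.
Therefore
\[
 \int e^{-s}(t-s)\,\mathrm dR\le(\gamma+2\eps)-(1-\beta)(\gamma-\eps)
 \le\beta\gamma+3\eps\le19\eps .
\]
Since $se^{-s}\le1$, we obtain the analogue of~\eqref{eq:idea}:
\[
 \int e^{-s}t\,\mathrm dR\le19\eps+\beta\le23\eps .
\]
Next, $|u|\le|v^\top(x'-\mu)|+\sqrt t$, and so $e^{-s}|u|\le|v^\top(x'-\mu)|+1+e^{-s}t$.
Together with $0\le w\le g$, this gives
\[
 \alpha\,|\E_B[wu]|\le\alpha(1-\alpha)\,\E_{B\times G}\big[e^{-s}|u|\big]
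 \le\alpha\big(\E_G|u|+1\big)+\int e^{-s}t\,\mathrm dR\le29\eps .
\]

The three estimates show that $|v^\top(\mu_w-\mu)|\le100\,(6\eps+29\eps)$ for every
$v\in\cV$.
\end{proof}

\section{Discussion}

The argument uses Huber's model through the decomposition $P=(1-\alpha)G+\alpha B$ with $G$
good. This is what gives~\eqref{eq:sandwich} and makes $R$ nonnegative, and it is what an
adversary who deletes inliers would destroy. Since Lemma~\ref{lem:cert} allows any $B$, the
guarantee persists if up to $2\eps n$ outliers are chosen after the inliers have been seen.

Our gain is in simplicity, and we claim none in speed. Algorithm~\ref{alg:main} may solve
$O(d^2/\eps^2)$ semidefinite programs, while the sparse filter of~\cite{DKKPP24} solves none.
It would be interesting to find a stationary kernel faster. Another question is whether the
factor $\log^2(1/\eps)$ in the sample size can be removed for this estimator. It arises only
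from the truncation in Appendix~\ref{app:good}.

\begin{thebibliography}{CDGGKS21}
\small

\bibitem[BDLS17]{BDLS17} S.~Balakrishnan, S.~S. Du, J.~Li, and A.~Singh.
Computationally efficient robust sparse estimation in high dimensions. In \emph{COLT}, 2017.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BV08]{BV08} S.~C. Brubaker and S.~Vempala.
Isotropic PCA and affine-invariant clustering. In \emph{FOCS}, 2008.

\bibitem[CDGGKS21]{CDGGKS21} Y.~Cheng, I.~Diakonikolas, R.~Ge, S.~Gupta, D.~M. Kane, and
M.~Soltanolkotabi. Outlier-robust sparse estimation via non-convex optimization.
arXiv:2109.11515, 2021.

\bibitem[CDGS20]{CDGS20} Y.~Cheng, I.~Diakonikolas, R.~Ge, and M.~Soltanolkotabi.
High-dimensional robust mean estimation via gradient descent. arXiv:2005.01378, 2020.

\bibitem[CR93]{CR93} H.~Caussinus and A.~Ruiz-Gazen.
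Projection pursuit and generalized principal component analysis. In \emph{New Directions in
Statistical Data Analysis and Robustness}. Birkh\"auser, 1993.

\bibitem[dEJL07]{dEJL07} A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G. Lanckriet.
A direct formulation for sparse PCA using semidefinite programming.
\emph{SIAM Review}, 49(3), 2007.

\bibitem[DIKP25]{DIKP25} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and T.~Pittas.
Efficient multivariate robust mean estimation under mean-shift contamination.
arXiv:2502.14772, 2025.

\bibitem[DK23]{DK23} I.~Diakonikolas and D.~M. Kane.
\emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem[DKKLMS16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and
A.~Stewart. Robust estimators in high dimensions without the computational intractability.
In \emph{FOCS}, 2016.

\bibitem[DKKLMS18]{DKKLMS18} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and
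A.~Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently.
In \emph{SODA}, 2018.

\bibitem[DKKPP24]{DKKPP24} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and
T.~Pittas. Robust sparse estimation for Gaussians with optimal error under Huber
contamination. arXiv:2403.10416, 2024.

\bibitem[DKKPS19]{DKKPS19} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, E.~Price, and
A.~Stewart. Outlier-robust high-dimensional sparse estimation via iterative filtering.
In \emph{NeurIPS}, 2019.

\bibitem[DKPP23]{DKPP23} I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas.
Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear
regression. In \emph{NeurIPS}, 2023.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and
Gaussian mixtures. In \emph{FOCS}, 2017.

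\bibitem[DS01]{DS01} K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry
of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem[FW56]{FW56} M.~Frank and P.~Wolfe.
An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Hub64]{Hub64} P.~J. Huber.
Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[IP26]{IP26} G.~Iakovidis and A.~Pensia.
Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.

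\bibitem[KW60]{KW60} J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Lac16]{Lac16} S.~Lacoste-Julien.
Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

\bibitem[Mau16]{Mau16} A.~Maurer.
A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.
Numbering as in arXiv:1605.00251.

\bibitem[ORT26]{ORT26} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson.
The optimization landscape of robust high-dimensional mean estimation: Stability, moment
adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

\bibitem[ZJS20]{ZJS20} B.~Zhu, J.~Jiao, and J.~Steinhardt.
Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.

\end{thebibliography}

\appendix
\section*{Appendix}

We record the standard facts that we use and then prove Lemma~\ref{lem:samples}.

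\section{Preliminaries}

\subsection{Miscellaneous Facts}

\begin{fact}\label{fact:top}
If $\mu$ is $k$-sparse, then $\|\Top_k(x)-\mu\|_2\le3\|x-\mu\|_{2,k}$ for every $x\in\R^d$.
\end{fact}
\begin{proof}
Let $S$ be the set of retained coordinates, let $T$ be a set of size $k$ containing the
support of $\mu$, and put $z=x-\mu$. Then
$\Top_k(x)-\mu=z_S+z_{T\setminus S}-x_{T\setminus S}$. By the choice of $S$, we have
$\|x_{T\setminus S}\|_2\le\|x_{S\setminus T}\|_2=\|z_{S\setminus T}\|_2$. Each of the three
terms thus has norm at most $\|z\|_{2,k}$.
\end{proof}

\subsection{Probability Facts}\label{app:prob}

Below, $\sigma_i$ and $\sigma_{ij}$ are independent uniform signs, independent of all other
variables.

\begin{fact}[Gaussian Matrices {\cite[Theorem II.13]{DS01}}]\label{fact:matrix}
For $r\ge0$, the operator norm of an $m\times k$ matrix of independent standard Gaussians
exceeds $\sqrt m+\sqrt k+r$ with probability at most $e^{-r^2/2}$.
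\end{fact}

\begin{fact}[Bounded Differences {\cite[Theorem 6.2]{BLM13}}]\label{fact:mcd}
Let $\Delta$ be a function of $m$ independent variables that changes by at most $c$ when any
one of them is changed. Then $\mathbb P[\Delta>\E\Delta+r]\le e^{-2r^2/(mc^2)}$ for $r\ge0$.
\end{fact}

\begin{fact}[Bernstein's Maximal Inequality {\cite[Chapter 2]{BLM13}}]\label{fact:max}
Let $p\ge2$, and let each of $S_1,\dots,S_p$ be a sum of $\ell$ independent centered
variables $\xi$ with $\E e^{|\xi|/8}\le2$. Then
$\E\max_j|S_j|\lesssim\sqrt{\ell\log p}+\log p$.
\end{fact}

\begin{fact}[Symmetrization {\cite[Lemma 11.4]{BLM13}} and Contraction
{\cite[Corollary 4]{Mau16}}]\label{fact:contract}
Let $Z_1,\dots,Z_\ell$ be i.i.d., let $\cF$ be a countable class of functions
$F=(F_1,F_2,F_3)$ with values in $\R^3$, and let $\psi:\R^3\to\R$ be bounded and
$M$-Lipschitz. Then
\[
 \E\sup_{F\in\cF}\Big(\E\,\psi(F(Z_1))-\frac1\ell\sum_{i=1}^\ell\psi(F(Z_i))\Big)
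 \le\frac{2\sqrt2\,M}{\ell}\;\E\sup_{F\in\cF}\sum_{i=1}^\ell\sum_{j=1}^3\sigma_{ij}F_j(Z_i).
\]
\end{fact}

\subsection{Deterministic Conditions}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
Let $G$ be the empirical distribution of independent $x_1,\dots,x_m\sim N$. We show
that~\ref{g:var} and each of the three cases of~\ref{g:pair} fail with probability at most
$\delta/4$.

\paragraph{Proof of \ref{g:var}.}
Consider the matrix with rows $x_i-\mu$. Apply Fact~\ref{fact:matrix} to each of its at most
$d^k$ submatrices with $k$ columns, taking $r^2=2k\log d+2\log(4/\delta)$. With probability
at least $1-\delta/4$, every $v\in\cV$ then satisfies
$\E_G[u^2]\le\big(1+(\sqrt k+r)/\sqrt m\big)^2\le1+\eps$.

\paragraph{Proof of \ref{g:pair}.}
Let $f(s,t,u)$ be one of the three functions. All suprema below are over
$(\bA,\bA',v)\in\cK\times\cK\times\cV$. By continuity, they may be restricted to a countable
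dense subset.

\medskip\noindent\emph{Step 1: Truncation.}
Let $L:=64\log(1/\eps)$ and $\psi:=f\circ\Pi$, where $\Pi$ is the Euclidean projection of
$\R^3$ onto the box $[0,\infty)\times[0,L]\times[-\sqrt L,\sqrt L]$. On this box, $f$ and its
first partial derivatives are $O(L)$ in absolute value. Hence $\psi$ is $M$-Lipschitz and
$|\psi|\le M$, for some $M\lesssim L$. For $s\ge0$, on each of the rays $u\ge1$ and $u\le-1$,
the quantity $e^{-s}u+u^2$ increases with $|u|$ and lies in $[0,2u^2]$. In all three cases,
therefore,
\[
 0\le f-\psi\le t\,\Ind(t>L)+2u^2\,\Ind(u^2>L)\qquad\text{whenever }s,t\ge0 .
\]
Under $N\times N$, both $t$ and $u^2$ are nonnegative combinations of squared standard
Gaussians whose coefficients sum to at most $4$. For $\xi\in\{t,u^2\}$, Jensen's inequality
thus gives $\E e^{\xi/16}\le\E_{z\sim\cN(0,1)}e^{z^2/4}=\sqrt2$. Since
$\xi\,\Ind(\xi>L)\le32e^{\xi/32}\cdot e^{(\xi-L)/32}=32\eps^2e^{\xi/16}$, we get
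$\E_{N\times N}[f-\psi]\le96\sqrt2\,\eps^2\le\eps/2$. As $f\ge\psi$, it remains to show that
\[
 \Delta:=\sup\big(\E_{N\times N}[\psi]-\E_{G\times G}[\psi]\big)
\]
is at most $\eps/2$ with probability at least $1-\delta/4$.

\medskip\noindent\emph{Step 2: The expectation of $\Delta$.}
The average $\E_{G\times G}[\psi]$ over all $m^2$ pairs is within $2M/m$ of the average over
pairs with distinct indices. Following Hoeffding~\cite{Hoe63}, write the latter as the mean,
over all permutations $\pi$, of the average over the $\ell:=\lfloor m/2\rfloor$ pairs
$(x_{\pi(2i-1)},x_{\pi(2i)})$. For each $\pi$ these pairs are i.i.d.\ from $N\times N$. Move
the mean over $\pi$ outside the supremum and apply Fact~\ref{fact:contract} with $F=(s,t,u)$.
With $y_i:=x_{2i-1}-x_{2i}$ and $z_i:=x_{2i-1}-\mu$, this yields
\begin{align*}
 \E\Delta&\le\frac{2M}m+\frac{2\sqrt2\,M}\ell\,\E\sup\sum_{i=1}^\ell
 \big(\sigma_{i1}\,y_i^\top\bA y_i+\sigma_{i2}\,y_i^\top\bA'y_i+\sigma_{i3}\,v^\top z_i\big)\\
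 &\le\frac{2M}m+\frac{2\sqrt2\,M}\ell\bigg(4k\,\E\Big\|\sum_{i=1}^\ell\sigma_iy_iy_i^\top\Big\|_\infty
 +\sqrt k\,\E\Big\|\sum_{i=1}^\ell\sigma_iz_i\Big\|_\infty\bigg)
 \;\lesssim\;Mk\sqrt{\frac{\log d}m}.
\end{align*}
The second inequality is H\"older's, with $\|\bA\|_1,\|\bA'\|_1\le2k$ and
$\|v\|_1\le\sqrt k$. The last uses $\ell\ge\log d$ and Fact~\ref{fact:max}. That fact applies
because each entry of each summand is a random sign times either a standard Gaussian or a
product of two $\cN(0,2)$ variables.

\medskip\noindent\emph{Step 3: Concentration of $\Delta$.}
Changing one sample affects fewer than $2m$ of the $m^2$ pairs, so it changes $\Delta$ by at
most $4M/m$. By Fact~\ref{fact:mcd}, with probability at least $1-\delta/4$,
\[
 \Delta\le\E\Delta+M\sqrt{\frac{8\log(4/\delta)}m}
 \lesssim\log(1/\eps)\sqrt{\frac{k^2\log d+\log(1/\delta)}m}\le\frac{\eps}{\sqrt{C'}} .
\]
Thus $\Delta\le\eps/2$ once $C'$ is large enough.
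\end{proof}

\end{document}
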